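\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}

\newcommand{\TVD}{\mathrm{TVD}}
\newcommand{\AR}{\mathrm{AR}_\beta}
\newcommand{\Supp}{\mathrm{Supp}}

\title{A One-Round Proof of the Quasi Rejection Sampling Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rejection sampling from an energy-based model is exact when the scaled proposal dominates the model everywhere. Quasi Rejection Sampling (QRS) runs without this guarantee. Eikema et al.\ (2021) proved that its total variation error is at most the target probability of the set where domination fails. The earlier proofs we know first determine the distribution of the output and then compare it with the target. We give a simpler proof, which conditions on the first round of the algorithm and obtains the bound from one linear inequality and one summation. It needs no formula for the output distribution and no auxiliary distribution. For that reason it also applies when proposals that violate the domination are handled by an arbitrary, even history-dependent, rule.
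\end{abstract}

\section{Introduction}

An energy-based model (EBM) specifies a distribution $p$ through unnormalized scores $P(x)$. Rejection sampling \citep{vonneumann} turns draws from a proposal $q$ into draws from $p$, given a constant $\beta$ with $P\le\beta q$. For neural models of text, such a constant is rarely available. \citet{eikema21} therefore take any $\beta$ and cap the acceptance probability at $1$. Their Main Theorem says that the resulting sampler, QRS, has total variation error at most the $p$-probability that $P>\beta q$.

Their proof sums a geometric series to identify the output distribution, compares two partition functions, and locates the set on which the output distribution falls below $p$. The shortest later proof we know also identifies the output distribution, and then writes $p$ as a mixture of it and a residual distribution \citep[Lemma~1]{shin}.

In this note we work with the algorithm directly. Let $Z$ be the total mass of $P$. One round of QRS succeeds with probability at most $Z/\beta$, and it outputs a point $x$ satisfying $P(x)\le\beta q(x)$ with probability exactly $P(x)/\beta$. Since a failed round restarts the algorithm, the probability $t$ that such an $x$ is the first output obeys
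\[
t\ \ge\ P(x)/\beta+(1-Z/\beta)\,t,\qquad\text{that is,}\qquad t\ \ge\ p(x).
\]
Only the violating points can therefore lose probability, and together they cannot lose more than they have. This is the whole argument. \textbf{The note offers the following}:
\begin{itemize}[leftmargin=*]
\item A \textbf{two-step proof of the Main Theorem at full strength}, starting from the algorithm and the definition of total variation, and citing no lemma.
\item An \textbf{extension by the same inequality} to samplers that treat violating proposals arbitrarily, where the formula behind the earlier proofs fails.
\item Short derivations of the \textbf{known companion results}: convergence as $\beta\to\infty$ and the exact value of the error.
\end{itemize}

\section{Formal Approach}

Let $X$ be countable, and let $P:X\to[0,\infty)$ have $0<Z\doteq\sum_x P(x)<\infty$. The target is $p\doteq P/Z$ and the proposal $q$ is a distribution on $X$. We do not require $\Supp(p)\subseteq\Supp(q)$. We ask only that the two supports meet, as otherwise no proposal is accepted. Error is measured by
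\[
\TVD(p_1,p_2)\doteq\tfrac12\sum_{x\in X}|p_1(x)-p_2(x)|.
\]

\subsection{Quasi Rejection Sampling (QRS)}

\begin{algorithm}[H]
\caption{QRS \citep{eikema21}}\label{al:qrs}
\begin{algorithmic}[1]
\Require $P$, $q$, and $\beta\in(0,\infty)$
\Loop
\State draw $x\sim q$
\State with probability $\min\bigl(1,\,P(x)/(\beta q(x))\bigr)$, output $x$
\EndLoop
\end{algorithmic}
\end{algorithm}

A \emph{round} is one pass through the loop, and rounds are independent. The acceptance rate $\AR$ is the probability that a round produces an output. It is positive because the supports meet, so an output occurs almost surely. We write $p_\beta$ for the distribution of the first output, which is also that of every later one. We set
\[
A_\beta\doteq\{x\in X: P(x)\le\beta q(x)\},
\]
and call the points outside $A_\beta$ \emph{violators}.

\subsection{Formal properties of QRS}

Appendix~\ref{app:proofs} proves the statements below. The proof of the first uses none of the others.
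\begin{itemize}[leftmargin=*]
\item (\textbf{Main Theorem}; \citealp{eikema21}) For every $\beta\in(0,\infty)$,
\begin{equation}\label{eq:main}
\TVD(p,p_\beta)\le 1-p(A_\beta).
\end{equation}

\item \citep{eikema21} The bound satisfies
\begin{equation}\label{eq:limit}
\lim_{\beta\to\infty}\bigl(1-p(A_\beta)\bigr)=1-p(\Supp(q)).
\end{equation}
In particular, $p_\beta\to p$ in total variation when $\Supp(p)\subseteq\Supp(q)$.

\item Suppose $p(A_\beta)>0$. Call a sampler \emph{admissible} if it follows Algorithm~\ref{al:qrs}, except that it may accept a proposed violator with any probability, depending on that proposal and on the earlier rounds. Identify each sampler with the distribution $\omega$ of its first output. Then
\begin{equation}\label{eq:any}
\max_{\omega\ \text{admissible}}\TVD(p,\omega)=1-p(A_\beta).
\end{equation}

\item The exact error \citep[Appendix~A]{flamich} and the clipped-mass bound \citep[Lemma~1]{shin} are
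\begin{equation}\label{eq:exact}
\TVD(p,p_\beta)=1-\sum_{x\in X}\min\Bigl(p(x),\frac{q(x)}{\AR}\Bigr)\le 1-\frac{\beta\,\AR}{Z}.
\end{equation}
\end{itemize}

\section{Examples}

\subsection{Two Poissons}

\citet{eikema21} simulate QRS with $P=p=\mathrm{Poisson}(11)$ and $q=\mathrm{Poisson}(10)$, for which $p(x)/q(x)=e^{-1}1.1^x$ is unbounded. At $\beta=4$ we have $A_\beta=\{0,\dots,25\}$. From $x=26$ on, $p(x+1)/p(x)\le 11/27$, so (\ref{eq:main}) gives $\TVD(p,p_\beta)\le\frac{27}{16}\,p(26)<10^{-4}$. By (\ref{eq:any}), this guarantee survives any change in how proposals above $25$ are treated.

\subsection{Two points}

Take $X=\{0,1\}$, $P=p=(1-\epsilon,\epsilon)$, $q=(1-\delta,\delta)$ and $\beta=2$, with $0<2\delta<\epsilon<1$. The only violator is $1$, so the bound equals $\epsilon$. A round outputs $0$ with probability $(1-\epsilon)/2$ and $1$ with probability $\delta$. As $\delta\to0$, we get $p_\beta(1)\to0$ and $\TVD(p,p_\beta)\to\epsilon$. Thus no smaller function of $p(A_\beta)$ can replace the right side of (\ref{eq:main}).

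\section{Related Work}

Rejection sampling with a violated bound has been studied several times. As \citet{eikema21} point out, the distribution it produces already occurs in rejection control \citep{liu}. \citet{markov} consider both discarding and accepting violators when simulating quantum circuits. \citet{block} discard them, so that the accepted sample has distribution $p(\cdot\mid A_\beta)$ and error exactly $1-p(A_\beta)$; this is the extreme case of (\ref{eq:any}). \citet[Lemma~D.4]{huang} analyze the capped rule with a finite budget, and \citet[Lemma~D.7]{madhow} bound its error through the region where the envelope fails. QRS itself is developed further by \citet{eikema22}.

The closest proofs of (\ref{eq:main}), or of statements that imply it, all start from the formula
\[
p_\beta=P_\beta/Z_\beta,\qquad P_\beta\doteq\min(P,\beta q),\qquad Z_\beta\doteq\sum_xP_\beta(x).
\]
\citet[Appendix~B]{eikema21} derive it from a geometric series. They deduce that $p_\beta\ge p$ on $A_\beta$, and finish with the positive-part expression for $\TVD$ and the auxiliary set $\{p\le p_\beta\}$. \citet{flamich} determine the set $\{p>p_\beta\}$ by cases and integrate over it. \citet{shin}, and likewise \citet[Appendix~B]{uffenheimer}, use a mixture. To obtain (\ref{eq:main}) in that way, one \textit{i)} proves the formula, \textit{ii)} normalizes $P-P_\beta$ into a residual distribution, setting aside the case where it vanishes, \textit{iii)} bounds the distance from $p$ to its component $p_\beta$ by the residual weight $1-Z_\beta/Z$, and \textit{iv)} bounds that weight by $1-p(A_\beta)$.

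Our proof has two steps, the one-round inequality and a summation. It introduces no clipped EBM, second partition function, residual distribution or auxiliary set. Its ingredients are not new. The intermediate claim that $p_\beta\ge p$ on $A_\beta$ is due to \citet{eikema21}. Viewing rejection sampling as a recursion is standard (see, e.g., \citealp{huber}), as is the expression of $\TVD$ through the overlap of two distributions \citep[Chapter~4]{levin}. Solving the one-round equation would give the formula above. What we contribute is to bound that equation without solving it, which merges the analysis of the algorithm and the comparison with $p$ into one line.

The earlier proofs are already short, so the saving is modest in absolute terms. It is measured from the algorithm to the bound, and it is smaller for a reader who takes the formula for $p_\beta$ as given. Equation~(\ref{eq:any}), which we have not seen stated elsewhere, shows that the formula is dispensable: it fails for general admissible samplers, while the one-round inequality still applies.

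\section{Conclusions}

The QRS bound rests on two facts about a single round. No point is output with probability above $P(x)/\beta$, and every point of $A_\beta$ is output with exactly that probability. Conditioning on the first round turns these facts into the theorem. The treatment of violators affects the exact error (\ref{eq:exact}), but it plays no part in the guarantee (\ref{eq:main}).

\begin{thebibliography}{99}
\small

\bibitem[Block and Polyanskiy(2023)]{block}
A.~Block and Y.~Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658, 2023.

\bibitem[Eikema et~al.(2021)]{eikema21}
B.~Eikema, G.~Kruszewski, H.~Elsahar, and M.~Dymetman. Sampling from discrete energy-based models with quality/efficiency trade-offs. arXiv:2112.05702, 2021.

\bibitem[Eikema et~al.(2022)]{eikema22}
B.~Eikema, G.~Kruszewski, C.~Dance, H.~Elsahar, and M.~Dymetman. An approximate sampler for energy-based models with divergence diagnostics. \emph{Transactions on Machine Learning Research}, 2022.

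\bibitem[Flamich and Wells(2024)]{flamich}
G.~Flamich and L.~Wells. Some notes on the sample complexity of approximate channel simulation. arXiv:2405.04363, 2024.

\bibitem[Huang et~al.(2025)]{huang}
A.~Huang, A.~Block, Q.~Liu, N.~Jiang, A.~Krishnamurthy, and D.~J. Foster. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.

\bibitem[Huber(2017)]{huber}
M.~Huber. The fundamental theorem of perfect simulation. arXiv:1704.03561, 2017.

\bibitem[Levin and Peres(2017)]{levin}
D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. Second edition, American Mathematical Society, 2017.

\bibitem[Liu et~al.(1998)]{liu}
J.~S. Liu, R.~Chen, and W.~H. Wong. Rejection control and sequential importance sampling. \emph{Journal of the American Statistical Association}, 93:1022--1031, 1998.

\bibitem[Madhow et~al.(2026)]{madhow}
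S.~Madhow, Y.~Liang, N.~Shroff, Y.~Liang, and Y.-X. Wang. Learnable Chernoff baselines for inference-time alignment. arXiv:2602.07738, 2026.

\bibitem[Markov et~al.(2018)]{markov}
I.~L. Markov, A.~Fatima, S.~V. Isakov, and S.~Boixo. Quantum supremacy is both closer and farther than it appears. arXiv:1807.10749, 2018.

\bibitem[Shin et~al.(2026)]{shin}
S.~Shin, J.~Pang, and K.-S. Jun. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.

\bibitem[Uffenheimer and Weinstein(2026)]{uffenheimer}
Y.~Uffenheimer and O.~Weinstein. Efficient calibration via rejection sampling. arXiv:2612.33043, 2026.

\bibitem[von Neumann(1951)]{vonneumann}
J.~von Neumann. Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series}, 12:36--38, 1951.

\end{thebibliography}

\appendix
\section{Properties of QRS: proofs}\label{app:proofs}

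\begin{description}
\item[Equation (\ref{eq:main}), Main Theorem:]
A round outputs $x$ with probability $\min(q(x),P(x)/\beta)$. This is at most $P(x)/\beta$, with equality on $A_\beta$, so $\AR\le Z/\beta$. A round without output restarts the algorithm. Hence, for $x\in A_\beta$,
\[
p_\beta(x)=P(x)/\beta+(1-\AR)\,p_\beta(x)\ \ge\ P(x)/\beta+(1-Z/\beta)\,p_\beta(x),
\]
which rearranges to $p_\beta(x)\ge p(x)$. Summing $\frac12|s-t|=\frac12(s+t)-\min(s,t)$ with $s=p(x)$ and $t=p_\beta(x)$ now gives
\[
\TVD(p,p_\beta)=1-\sum_{x\in X}\min(p(x),p_\beta(x))\ \le\ 1-p(A_\beta).\tag*{\qedsymbol}
\]

\item[Equation (\ref{eq:limit}):]
The sets $A_\beta$ increase with $\beta$, and their union is $\Supp(q)\cup\{x:P(x)=0\}$. So $p(A_\beta)$ increases to $p(\Supp(q))$. \qed

\item[Equation (\ref{eq:any}):]
Whatever the past, a round of an admissible sampler outputs each $y\in A_\beta$ with probability $P(y)/\beta$, and each violator $y$ with probability at most $q(y)<P(y)/\beta$. Its success probability thus lies between $Zp(A_\beta)/\beta>0$ and $Z/\beta$. In particular, an output occurs almost surely.

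Fix $x\in A_\beta$, and let $t\ge0$ be the infimum of $\omega(x)$ over all admissible $\omega$. Given any unsuccessful first round, the remaining rounds again form an admissible sampler. Every admissible $\omega$ therefore satisfies
\[
\omega(x)\ge P(x)/\beta+(1-Z/\beta)\,t.
\]
Taking the infimum yields $t\ge p(x)$. The summation in the proof of (\ref{eq:main}) then gives $\TVD(p,\omega)\le1-p(A_\beta)$. The sampler that rejects every violator has $\min(p,\omega)=p$ on $A_\beta$ and $\min(p,\omega)=0$ elsewhere, so it attains the bound. \qed

\item[Equation (\ref{eq:exact}):]
For any $x\in X$, conditioning on the first round gives $\AR\,p_\beta(x)=\min(q(x),P(x)/\beta)$. Since $\AR\le Z/\beta$, we have $P/(\beta\,\AR)\ge p$ and $q/\AR\ge\beta q/Z$. Hence
\[
\min(p,p_\beta)=\min\Bigl(p,\frac{q}{\AR},\frac{P}{\beta\,\AR}\Bigr)=\min\Bigl(p,\frac{q}{\AR}\Bigr)\ge\frac{\beta}{Z}\min\Bigl(\frac{P}{\beta},q\Bigr).
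\]
Summed over $X$, the left side is $1-\TVD(p,p_\beta)$ and the right side is $\beta\,\AR/Z$. \qed
\end{description}

\end{document}
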